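# INFORMATION FRESHNESS WITHOUT A RESTART PENALTY: MINIMAX REINFORCEMENT LEARNING UNDER DIFFUSIVE SHIFT FOR UNRESTRICTED KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that tracks drifting dynamics must discard data, and so pays any startup cost of learning repeatedly. For tabular MDPs under diffusive distribution shift, the best known regret bound exceeds the lower bound by such a cost. The excess grows linearly in the number of episodes, and it had been removed only for kernels with boundedly many successors. We remove it for unrestricted kernels. Our polynomial-time algorithm does not know the diffusion rate $\nu$ and attains the minimax regret $\widetilde O(H\sqrt{SAK}+KH^{3/2}(SA\nu)^{1/4})$. This holds for every $K$ when rewards are known or stage-independent, and for $K\ge SAH^4$ when stage-dependent rewards must be discovered one entry at a time. It requires only an unconditional displacement bound with average rate $\nu$. When diffusion is measured in Hellinger distance, the same algorithm attains the optimal horizon exponent $5/4$. The main tool is a planner whose values are certified by data that were not used to compute them.

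**Keywords.** diffusive distribution shift; information freshness; dynamic regret; burn-in cost; minimax optimality.

## 1 INTRODUCTION

When dynamics drift, old trajectories eventually mislead. An agent can then use only a bounded amount of history, however long it runs. It never reaches the large-sample regime, so a lower-order term of the stationary theory can become the main cost of learning.

Anonymous (2026) introduced *diffusive distribution shift* to study this situation. For $S$ states, $A$ actions, horizon $H$, $K$ episodes and diffusion rate $\nu$, they proved a regret lower bound of order

$$\mathcal R(\nu):=H\min\{K,\sqrt{SAK}\}+K\min\{H,\;H^{3/2}(SA\nu)^{1/4}\}.$$

Their main theorems, for known and unknown $\nu$, give the upper bound

$$\widetilde O\Big(\mathcal R(\nu)+\frac{HS^2AK}{W_\nu}\Big),\tag{1}$$

where the information lifetime $W_\nu$ is $\sqrt{SA}/(H\sqrt\nu)$ clipped to $[1,K]$. The extra term can make (1) vacuous. If $H^2SA\nu=S^{-2}$ and $K\ge S^2A$, it equals $HK$, while $\mathcal R(\nu)\le 2HK/\sqrt S$.

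There are two obstacles to removing it. First, no published stationary learner can be substituted: optimal regret without burn-in for stage-homogeneous MDPs is listed as open by Y. Chen et al. (2026). Second, a stationary guarantee would not transfer directly. Within one lifetime, a coupling with a fixed kernel can fail in about $\sqrt{SAW_\nu}$ episodes, and the learner can afford only $\widetilde O(H)$ regret per failure.

Our contributions are as follows.

**Minimax regret for unrestricted kernels.** We prove the bound $\widetilde O(\mathcal R(\nu))$ for known and unknown $\nu$, with no condition on transition supports (Theorems 4.3 and 5.1).

**A pathwise guarantee under weaker assumptions.** The adaptive algorithm competes, on every kernel path, with the best partition of time chosen in hindsight. The displacement bound therefore need not hold conditionally, and only its average rate matters.

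**A sharper rate for smooth drift.** For Hellinger diffusion rate $\mu$, the minimax cost of shift is $\widetilde\Theta(K\min\{H,H^{5/4}(SA\mu)^{1/4}\})$. For softmax kernels driven by a random walk, this improves the main shift term of (1) by a factor $H^{1/4}$.

One case is not settled. If stage-dependent rewards are revealed entry by entry and $K<SAH^4$, our bounds keep additional reward-discovery terms, and (1) can then be smaller. For known $\nu$ the threshold is $SAH^2$.

## 2 MDPs UNDER DIFFUSIVE DISTRIBUTION SHIFT

This section recalls the setting of Anonymous (2026) and states our weaker drift condition.

### 2.1 MODEL

Let $S,A,H\ge2$ and $d=SA$. A *row* is a pair $z=(s,a)$. Episode $k$ starts from a known law $\rho$ and makes $H$ observed transitions under a kernel $P_k$ with rows $P_{k,z}$. Rewards $r_h(z)\in[0,1]$ are deterministic and do not depend on $k$.

The kernel process is exogenous: given the whole path, transitions follow these kernels and the agent's random draws keep their law. We condition on the path except when taking the final expectation.

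Let $\mathrm{Hel}^2(p,p')=\frac12\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. For kernels, $\mathrm{TV}$ and $\mathrm{Hel}$ denote the maximum over rows.

**Assumption 2.1 (Average diffusive shift).** There are numbers $\nu_k\ge0$ with $\sum_k\nu_k\le K\nu$ such that one of the following conditions holds for all $i<j$:

$$\text{(TV)}\quad \mathbb E\,\mathrm{TV}^2(P_i,P_j)\le\sum_{k=i}^{j-1}\nu_k,\qquad\qquad \text{(Hel)}\quad \mathbb E\,\mathrm{Hel}^2(P_i,P_j)\le H\sum_{k=i}^{j-1}\nu_k .$$

**Relation to the earlier condition.** Anonymous (2026) assume (TV) with $\nu_k\equiv\nu$, conditionally on the kernel history. Condition (Hel) describes Hellinger rate $\mu=H\nu$.

For example, let $P_\theta(x\mid z)\propto e^{\theta\varphi(z,x)}$ with $|\varphi|\le1$, and let $\theta_k$ take independent symmetric steps $\pm\sigma$. The Fisher information is at most one, so $\mathrm{Hel}(P_\theta,P_{\theta'})\le|\theta-\theta'|$. Thus (Hel) holds with $\nu=\sigma^2/H$, whereas the earlier condition can require $\nu\asymp\sigma^2$.

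**Reward information.** The initially unknown entries $r_h(z)$ are grouped into $U$ *packets*, and visiting an entry reveals its packet. There are three cases of interest.

- Known rewards have $U=0$.
- If a visit to a row reveals all its rewards, as with stage-independent rewards, then $U\le d$.
- Entry-by-entry observation has $U\le dH$.

We write $R(I)$ for the number of packets revealed during an interval $I$.

### 2.2 POLICY LEARNING PROBLEM

The agent selects a Markov policy $\pi_k$ before episode $k$. We normalize rewards as $\bar r_h=r_h/H$. Let $Y_k\in[0,1]$ be the normalized return, $f_k(\pi)$ its mean under $P_k$ and $\pi$, and $f_k^\star=\max_\pi f_k(\pi)$. The dynamic regret is

$$\mathrm{Reg}_K=H\sum_{k=1}^K\big(f_k^\star-f_k(\pi_k)\big).$$

For $\delta\in(0,1]$, put $L=\lceil20\log(2dHK/\delta)\rceil$. The symbol $\lesssim$ hides universal constants only, and $\widetilde O$ also hides powers of $L$.

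## 3 THE FRESHNESS COST OF A KERNEL PATH

We first measure the mismatch within an interval, and then balance it against the cost of learning.

### 3.1 A VARIANCE-WEIGHTED MISMATCH

Define

$$\mathsf D(P,P')=\max_z\max_{v\in[0,1]^S}\frac{|(P_z-P'_z)v|}{1/H+\min\{\mathrm{Var}_{P_z}(v),\mathrm{Var}_{P'_z}(v)\}},\qquad \Gamma(I)=1\wedge\max_{i,j\in I}\mathsf D(P_i,P_j).$$

**Lemma 3.1 (Value mismatch).** For all kernels,
$$1\wedge\mathsf D(P,P')\le\min\{H\,\mathrm{TV}(P,P'),\,3\sqrt H\,\mathrm{Hel}(P,P')\}.$$
Moreover, $|f_i^\star-f_j^\star|\le6\Gamma(I)$ for all $i,j\in I$.

### 3.2 THE COST OF A PARTITION

For a partition $\mathcal P$ of $[K]$ into intervals, let

$$\Psi(\mathcal P)=\sum_{I\in\mathcal P}\Big(\sqrt{d|I|}+|I|\,\Gamma(I)\Big),\qquad \Psi^\star=\min_{\mathcal P}\Psi(\mathcal P)\ge\sqrt{dK}.$$

Let $\mathcal P_\nu$ consist of consecutive blocks of length $W=\min\{K,\lceil\sqrt d/(H\sqrt\nu)\rceil\}$, the last possibly shorter. For $\nu=0$, take $W=K$.

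**Proposition 3.2 (Expected freshness cost).** Under Assumption 2.1,
$$H\,\mathbb E\min\{K,\Psi(\mathcal P_\nu)\}\lesssim L\,\mathcal R(\nu),\qquad \mathbb E\,\Gamma([K])\le6L(H^2K\nu)^{1/4}.$$

It remains to achieve regret of order $H\Psi$.

## 4 LEARNING WITH A KNOWN DIFFUSION RATE

We construct a base learner, SHARD-VI, and restart it once per lifetime.

### 4.1 ALGORITHM DESIGN

The extra factor $S$ in (1) arises because an empirical row is applied to a value vector computed from the same samples. Using separate data at each stage avoids this, but divides the sample size by $H$. SHARD-VI divides it only by a polylogarithmic factor. Set

$$J=\lfloor\log_2H\rfloor+1,\qquad m=8J^2L,\qquad M=4Jm\le32L^4.$$

**Shards.** A copy of the learner has a declared length $N$ and uses $\eta=\frac1{64}\min\{1,\sqrt{d/N}\}$. It deals the successive observations of each row cyclically into $M$ *shards*.

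At the start of an episode, let $n(z)$ be the largest power of two such that row $z$ has at least $Mn(z)$ observations. Set $n(z)=0$ if it has fewer than $M$. Let $\widehat P_{b,z}$ be the empirical law of the first $n(z)$ observations in shard $b$. Define

$$F_{b,z}(v)=\frac1\eta\log\Big(\widehat P_{b,z}\,e^{\eta v}+\frac{5L}{n(z)}\Big),$$

with $F_{b,z}\equiv1$ if $n(z)=0$. The reward table $\tilde r$ equals $\bar r$ on known entries and $1/H$ elsewhere. All copies share this table, and it is never reset.

**Quantile backups.** For a list of $l$ numbers, $\mathrm{top}_\alpha$ denotes the $\lceil\alpha l\rceil$-th largest. For a list $\mathbf b$ of shards and $t$ remaining stages, put

$$(T_t^{\mathbf b,\alpha}v)(s)=1\wedge\max_a\Big\{\tilde r_{H+1-t}(s,a)+\mathrm{top}_\alpha\big(F_{b,(s,a)}(v)\big)_{b\in\mathbf b}\Big\}.$$

This operator is nondecreasing in $v$ and nonincreasing in $\alpha$. It satisfies $T(v-c)\ge Tv-c$ for constants $c\ge0$. Write $T_{(u,t]}=T_t\circ\cdots\circ T_{u+1}$, and omit $\mathbf b$ when it is the full list $(1,\dots,M)$.

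Let $2^{\ell(t)}$ be the largest power of two dividing $t$. Put $t^-=t-2^{\ell(t)}$ and $\alpha_x=\frac12+\frac x{2J}$.

> **Algorithm 1** SHARD-VI$(N)$: one active episode
>
> 1. For $\ell=0,\dots,J-1$, draw a new list $\mathbf b_\ell$ of $m$ independent uniform shards.
> 2. Set $v_0=0$. For $t=1,\dots,H$, with $\ell=\ell(t)$, compute $v_t=T^{\mathbf b_\ell,\,\alpha_{\ell+1/2}}_{(t^-,t]}\,v_{t^-}$.
> 3. Set $V_h=v_{H+1-h}\in[0,1]^S$, and report the prediction $g=\rho V_1$.
> 4. Play $\pi_h(s)\in\arg\max_a\{\tilde r_h(s,a)+\mathrm{top}_{1/2}(F_{b,(s,a)}(V_{h+1}))_{b\in[M]}\}$, and store the transitions.

An episode takes $O(MHS^2A)$ arithmetic operations. Apart from the counts and the reward table, the values depend only on the listed shards, which are at most a quarter of all shards. Shorter jumps in line 2 use more optimistic quantiles. This makes the unlisted shards certify the values.

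**Lemma 4.1 (Certificate from unused data).** Fix the data. With probability at least $1-2dHJe^{-L}$ over the lists, the following holds for every $h$ and $s$. With $z=(s,\pi_h(s))$, at least $M/4$ unlisted shards $b$ satisfy
$$V_h(s)\le\tilde r_h(z)+F_{b,z}(V_{h+1}).$$

The lemma makes no assumption on how the data were generated, so drift does not affect it.

### 4.2 REGRET GUARANTEES AND MINIMAX OPTIMALITY

**Proposition 4.2 (Changing-kernel guarantee).** Let $\kappa=c_0L^7$ for a sufficiently large universal constant $c_0$. Fix an interval $I$ with $|I|\le N\le K$. Start SHARD-VI$(N)$ at the beginning of $I$, and decide before each episode whether it is active. With probability at least $1-8MdHLKe^{-L}$:

(a) $g_j\ge f_j^\star-16\Gamma(I)$ for every active $j\in I$;

(b) $\displaystyle\sum_{j\in I\text{ active}}(g_j-Y_j)\le\kappa\big(\sqrt{dN}+N\Gamma(I)+R(I)\big)$.

**Theorem 4.3 (Known-rate upper bound).** Run a new SHARD-VI$(|I|)$ on each $I\in\mathcal P_\nu$. For every kernel path, with probability at least $1-\delta$,
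$$\mathrm{Reg}_K\lesssim L^7H\big(\Psi(\mathcal P_\nu)+U\big).$$
Under Assumption 2.1 with $\delta=1/K$, it follows that $\mathbb E\,\mathrm{Reg}_K\le\widetilde O(\mathcal R(\nu))$ whenever $U\le SA$ or $K\ge SAH^2$.

**Proposition 4.4 (Lower bounds).** For $\nu\in[0,1]$, the minimax expected regret is $\gtrsim\mathcal R(\nu)$ under (TV), and also under (Hel), even if $\nu$ and the rewards are known.

The (TV) statement is Theorem 4.2 of Anonymous (2026). The (Hel) statement follows from their construction by a short calculation. Substituting $\nu=\mu/H$ gives the exponent $5/4$.

## 5 ADAPTIVE LEARNING WITH AN UNKNOWN DIFFUSION RATE

Without $\nu$, we choose restart times by a variant of MASTER (Wei and Luo, 2021).

### 5.1 ADAPTIVE ALGORITHM DESIGN

Put $\lambda=4\kappa L^2$. The first epoch starts at episode 1.

> **Algorithm 2** ADA-SHARD: episode $k$ of an epoch that started at episode $k_0$
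>
> 1. Let $n=k-k_0+1$. For each power of two $q$ dividing $n$, call $[k,k+q-1]$ a *cell*. Launch SHARD-VI$(q)$ on it independently with probability $\sqrt{q/n}$.
> 2. Activate the shortest launched copy whose cell contains $k$. Record $g_k$ and $Y_k$, and put $\underline g_k=\min_{k_0\le j\le k}g_j$.
> 3. Discard all copies and start a new epoch at $k+1$ if either test fires:
>    - (T1) $\sum_{j=k_0}^k(g_j-Y_j)>\lambda\big(\sqrt{dn}+R([k_0,k])\big)$;
>    - (T2) $\sum_{j=u}^k(Y_j-\underline g_j)>\lambda\sqrt{d(k-u+1)}$ for some $u\in[k_0,k]$.

Cells with $q=n$ are always launched, so some copy is always available. Any two cells of an epoch are nested or disjoint.

### 5.2 ADAPTIVE REGRET AND MINIMAX OPTIMALITY

**Theorem 5.1 (Adaptive regret for unrestricted kernels).** For every kernel path, with probability at least $1-\delta$, ADA-SHARD satisfies
$$\mathrm{Reg}_K\lesssim L^{11}H\Big(\Psi^\star+U+U\,\Gamma([K])\sqrt{K/d}\Big).\tag{2}$$
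Suppose that Assumption 2.1 holds, and that $U\le SA$ or $K\ge SAH^4$. Then, with $\delta=1/K$,
$$\boxed{\ \mathbb E\,\mathrm{Reg}_K\le\widetilde O\Big(H\min\{K,\sqrt{SAK}\}+K\min\{H,H^{3/2}(SA\nu)^{1/4}\}\Big).\ }$$

**Discussion.** This is (1) without its last term, and it matches Proposition 4.4. The algorithm knows neither $\nu$ nor which of (TV) and (Hel) holds. The threshold on $K$ concerns reward discovery only and does not depend on $\nu$. In contrast, the last term of (1) is linear in $K$, so a longer run does not absorb it.

## 6 CONCLUSION

Under diffusive shift, the number of successors of a row does not affect the minimax cost of tracking, up to logarithmic factors. One efficient algorithm attains this cost in both total variation and Hellinger distance without knowing the rate. We have not optimized the logarithms and report no experiments. Whether the reward-discovery terms are necessary for short runs remains open.

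## REFERENCES

Anonymous. Understanding information freshness in reinforcement learning under diffusive distribution shift. Submission to ICLR 2027, 2026.

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Beimel, A., Kaplan, H., Mansour, Y., Nissim, K., Saranurak, T., and Stemmer, U. Dynamic algorithms against an adaptive adversary: Generic constructions and lower bounds. *STOC*, 2022.

Cassel, A. and Rosenberg, A. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.

Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

Chen, Z., Lu, C., and Zhang, Z. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

Cheung, W. C., Simchi-Levi, D., and Zhu, R. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. *ICML*, 2020.

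Fei, Y., Yang, Z., Chen, Y., and Wang, Z. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021.

Fenwick, P. M. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3), 1994.

Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

Mao, W., Zhang, K., Zhu, R., Simchi-Levi, D., and Başar, T. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. *ICML*, 2021.

Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

Zamir, G., Boone, V., Zurek, M., and Chen, Y. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. Settling the sample complexity of online reinforcement learning. *COLT*, 2024. arXiv:2307.13586.

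Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A APPENDIX ORGANIZATION

Appendix B credits earlier work, and Appendix C collects tools. Appendix D proves the results of Section 3. Appendices E and F analyze the planner and the base learner. Appendices G and H derive the known-rate and adaptive theorems.

## B RELATED WORK

**Nonstationary RL.** Variation budgets are treated by Cheung et al. (2020) and Mao et al. (2021). The closest work is Anonymous (2026). The model, the lifetime and the hard instances are theirs, and we reuse their chaining argument and safe-prefix device. The random multiscale launches and the two kinds of test come from Wei and Luo (2021).

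**Stationary episodic RL.** The bounds of Azar et al. (2017), Zhang et al. (2021), Zhou et al. (2026) and Zamir et al. (2026) have additive terms at least quadratic in $S$. We borrow dyadic snapshots, monotone backups and the variance recursion from Zhang et al. (2021). Zhang et al. (2024) remove burn-in when each stage has its own kernel and its own data. Our union bound over records adapts their union bound over profiles. Lemma 4.1 supplies the independence that they obtain from separate stages.

**Ensembles and dyadic schedules.** Cassel and Rosenberg (2026) plan with quantiles over disjoint batches, and their bound retains an $S^2A$ term. Subsampled medians of independent copies are used against adaptive adversaries by Beimel et al. (2022). The map $t\mapsto t^-$ is that of Fenwick (1994). Z. Chen et al. (2026) use a dyadic decomposition of value differences with a generative model. Exponential backups appear in Fei et al. (2021), and bonuses proportional to $1/n$ in Lee and Oh (2025).

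## C IMPORTED RESULTS AND BASIC TOOLS

### C.1 Imported result

Theorem 4.2 and Appendix J of Anonymous (2026) construct processes that satisfy (TV) with $\nu_k\equiv\nu$ and force worst-case expected regret $\gtrsim\mathcal R(\nu)$, even when $\nu$ is known. All instances have the same rewards. Each row is either always absorbing or supported on a fixed pair of states. In the second case its absorption probability is $p$ or $p+\Delta$, where $p=1/(8H)$ and $\Delta\le1/(128H)$. We use this result only in Proposition 4.4.

### C.2 Basic inequalities

**Lemma C.1 (Martingale bound).** Let $X_i$ be adapted, with $|\theta X_i|\le1$ for a fixed $\theta>0$. With probability at least $1-e^{-L}$, for all $n$,
$$\sum_{i\le n}X_i\le\sum_{i\le n}\mathbb E[X_i+\theta X_i^2\mid\mathcal F_{i-1}]+L/\theta.$$

*Proof.* Use $e^x\le1+x+x^2$ for $|x|\le1$, and apply Ville's inequality to the resulting exponential supermartingale. □

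By the Azuma–Hoeffding inequality, each interval $I$ also satisfies, with probability at least $1-e^{-L}$,
$$\sum_{j\in I}\big(Y_j-f_j(\pi_j)\big)\le\sqrt{L|I|}.\tag{3}$$

**Lemma C.2 (Close kernels).** Let $\mathsf D(P,P')\le\gamma\le1/4$, $p=P_z$ and $p'=P'_z$.

(a) For $v\in[0,1]^S$, we have $\mathrm{Var}_{p'}(v)\le p'(v-pv)^2\le2\mathrm{Var}_p(v)+\gamma/H$.

(b) If $p'\le Kp$, then $\mathbb E_{p'}[(p'/p)^{1/L}]\le e^{32\gamma/H}$.

(c) Let $V,Q$ be the normalized optimal values for $P$, and let $\phi(x)=x-4\gamma x(1-x)$. Then
$$\bar r_h(z)+p'\phi(V_{h+1})\ge\phi(Q_h(z))-5\gamma/H.$$
Consequently, the optimal values for $P$ and $P'$ differ by at most $6\gamma$.

*Proof.* (a) Apply the definition of $\mathsf D$ to $(v-pv)^2\in[0,1]^S$. Its variance under $p$ is at most its mean, which is $\mathrm{Var}_p(v)$.

(b) Let $\tau=\sum(p'-p)^2/(p+p')$ and $v=p'/(p+p')$, on the support of $p+p'$. Then $(p'-p)v=\tau/2$. The smaller of the two variances of $v$ is at most $\frac12\sum(p+p')(v-\frac12)^2=\tau/8$. Hence $\tau/2\le\gamma(1/H+\tau/8)$, which gives $\tau\le8\gamma/(3H)$.

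Put $a=1/L$ and $\zeta(x)=x^{1+a}-1-(1+a)(x-1)$. On $[0,2]$, the inequality $x^a\le1+a(x-1)$ gives $\zeta(x)\le a(x-1)^2$. On $[2,K]$ we have $x^a\le e$, so $\zeta(x)\le2x$. In both cases $\zeta(x)\le12(x-1)^2/(x+1)$. Therefore
$$\mathbb E_{p'}(p'/p)^a=1+\mathbb E_p\,\zeta(p'/p)\le1+12\tau\le e^{32\gamma/H}.$$

(c) On $[0,1]$ we have $0\le\phi'\le1+4\gamma\le2$ and $\max\{0,x-\gamma\}\le\phi(x)\le x$. For $v=V_{h+1}$,
$$p\,\phi(v)=\phi(pv)+4\gamma\mathrm{Var}_p(v),\qquad\mathrm{Var}_p(\phi(v))\le4\mathrm{Var}_p(v).$$
The definition of $\mathsf D$ now gives $p'\phi(v)\ge\phi(pv)-\gamma/H$. Also $\phi(Q_h(z))\le\phi(pv)+\bar r_h(z)+4\gamma/H$. Together these prove the display.

By backward induction, the optimal value for $P'$ is at least $\phi(V_h)-5\gamma\ge V_h-6\gamma$. The reverse bound follows by symmetry. □

## D PROOFS OF LEMMA 3.1 AND PROPOSITION 3.2

**Step 1: Compare the distances.** The TV bound follows from $|(p'-p)v|\le\mathrm{TV}(p,p')$.

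For the Hellinger bound, write $p'-p=2\sqrt p\,\xi+\xi^2$ with $\xi=\sqrt{p'}-\sqrt p$. Let $x=\sqrt H\,\mathrm{Hel}(p,p')$; we may assume $x\le1/3$. Centering $v$ at $pv$ and using Cauchy–Schwarz,
$$|(p'-p)v|\le2\sqrt2\,x\sqrt{\mathrm{Var}_p(v)/H}+2x^2/H\le3x\big(\mathrm{Var}_p(v)+1/H\big).$$
The same holds with $p$ and $p'$ exchanged.

The value bound is Lemma C.2(c) when $\Gamma(I)\le1/4$, and is trivial otherwise. This proves Lemma 3.1.

**Step 2: Bound the interval diameter.** Let $\nu(I)=\sum_{k\in I}\nu_k$ and suppose (TV) holds. For each $r$, consider the grid of spacing $2^r$ in $I$ that starts at its left endpoint. Let $D_r$ be the largest distance between kernels at consecutive grid points. Bounding a maximum by a sum gives $\mathbb E D_r^2\le\nu(I)$.

Binary expansion joins any point to the left endpoint with at most one step per scale. There are at most $L$ scales, so the expected diameter is at most $2L\sqrt{\nu(I)}$. Under (Hel), the same argument gives $2L\sqrt{H\nu(I)}$ in Hellinger distance. In both cases Lemma 3.1 yields
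$$\mathbb E\,\Gamma(I)\le6LH\sqrt{\nu(I)}.$$
For $I=[K]$, combine this with $\Gamma\le1$ and $\min\{1,x\}\le\sqrt x$ to obtain the second claim.

**Step 3: Sum over blocks.** If $K<d$ or $H^2d\nu\ge1$, then $\mathcal R(\nu)\ge HK$ and the first claim is trivial. Otherwise $\mathcal R(\nu)=H\sqrt{dK}+HK(H^2d\nu)^{1/4}$ and $W\le2\sqrt d/(H\sqrt\nu)$. There are at most $2K/W$ blocks, so Cauchy–Schwarz gives
$$\mathbb E\,\Psi(\mathcal P_\nu)\le2K\sqrt{d/W}+9LKH\sqrt{W\nu}\lesssim\sqrt{dK}+LK(H^2d\nu)^{1/4}.\qquad\square$$

## E PROOF OF LEMMA 4.1

We compare each jump with two recursions that use all shards, and then join the jumps together.

**Step 1: Compare sampled and full quantiles.** Fix $x\in\mathbb R^M$ and a level $\ell$. At least a fraction $\alpha_{\ell+1}$ of the entries are $\ge\mathrm{top}_{\alpha_{\ell+1}}(x)$. Less than a fraction $\alpha_\ell$ are $>\mathrm{top}_{\alpha_\ell}(x)$. Hoeffding's inequality with deviation $1/(4J)$ shows that each inequality in
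$$\mathrm{top}_{\alpha_{\ell+1}}(x)\le\mathrm{top}_{\alpha_{\ell+1/2}}(x_b)_{b\in\mathbf b_\ell}\le\mathrm{top}_{\alpha_\ell}(x)\tag{4}$$
fails with probability at most $e^{-2m/(16J^2)}=e^{-L}$.

**Step 2: Bound one jump from both sides.** Let $\ell=\ell(t)$. Either $t^-=0$ or $\ell(t^-)>\ell$. By induction, $v_{t^-}$ depends only on lists of levels above $\ell$. For $t^-\le u<t$, the vectors
$$T^{\alpha_{\ell+1}}_{(t^-,u]}v_{t^-}\qquad\text{and}\qquad T^{\alpha_\ell}_{(t^-,u]}v_{t^-}$$
are therefore independent of $\mathbf b_\ell$.

For every row $z$, apply (4) to $x=(F_{b,z}(v))_b$. Use the left inequality when $v$ is a vector of the first kind, and the right inequality for the second kind. Monotonicity and induction on $u$ give
$$T^{\alpha_{\ell+1}}_{(t^-,t]}v_{t^-}\le v_t\le T^{\alpha_\ell}_{(t^-,t]}v_{t^-}.\tag{5}$$
The intervals $(t^-,t]$ of a given level are disjoint. Hence (5) holds for all $t$ with probability at least $1-2dHJe^{-L}$.

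**Step 3: Obtain a one-step inequality.** We claim that $v_u\ge T^{\alpha_\ell}_{(t^-,u]}v_{t^-}$ for $t^-\le u<t$. This is an equality at $u=t^-$. For larger $u$, we have $\ell(u)+1\le\ell$ and $u^-\ge t^-$. The left side of (5) then gives $v_u\ge T^{\alpha_\ell}_{(u^-,u]}v_{u^-}$, and the claim follows by induction.

Taking $u=t-1$ and using the right side of (5),
$$v_t\le T_t^{\alpha_\ell}v_{t-1}\le T_t^{1/2}v_{t-1}.$$
The policy attains the maximum in $T_t^{1/2}$. So at least $M/2$ shards satisfy the inequality of the lemma, and at most $Jm=M/4$ of them are listed. □

## F PROOF OF PROPOSITION 4.2

Condition on the history at the copy's launch, and put $\gamma=\Gamma(I)$. Both claims are trivial if $\gamma>1/16$, so assume $\gamma\le1/16$.

Let $P^\circ=|I|^{-1}\sum_{j\in I}P_j$, and let $V^\circ$ be its normalized optimal values. Variance is concave in the distribution, so
$$\mathsf D(P^\circ,P_j)\le\gamma\quad\text{and}\quad P_j\le KP^\circ\qquad(j\in I).$$
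Write $V^j$, $n_j$ and $\tilde r^j$ for the quantities used in episode $j$. Each $n_j(z)$ has at most $L$ possible nonzero values.

We split $V^j$ into the fixed part $V^\circ$ and a remainder. A martingale bound handles the fixed part. Unlisted shards and a change of measure handle the remainder.

**Step 1: Establish approximate optimism.** Fix $b,z,h$ and a snapshot size $n$. With $\phi$ from Lemma C.2, let $v=\phi(V^\circ_{h+1})$ and $\mu_0=\min_{j\in I}P_{j,z}v$.

For an observation $X$ in this shard, put $a=\eta(v(X)-\mu_0)$ and $Z=e^a-1$. Since $|a|\le1/64$, we have $Z\ge a+a^2/3$ and $Z^2\le4a^2/3$. Thus $-Z+Z^2/4\le-a$, whose conditional mean is nonpositive.

Apply Lemma C.1 to $-Z$ with $\theta=1/4$. The first $n$ observations satisfy $\sum Z\ge-4L$, and hence
$$\widehat P_{b,z}e^{\eta v}\ge e^{\eta\mu_0}(1-4L/n)\ge e^{\eta\mu_0}-5L/n.$$
So $F_{b,z}(v)\ge\mu_0$ for every shard. This also holds when $n=0$.

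By Lemma C.2(c) and $\tilde r\ge\bar r$, every stage-$h$ backup $T$ satisfies $T\phi(V^\circ_{h+1})\ge\phi(V_h^\circ)-5\gamma/H$. Each $V_h^j$ is a composition of such backups applied to zero. Therefore
$$V_h^j\ge\phi(V_h^\circ)-5\gamma\ge V_h^\circ-6\gamma.\tag{6}$$
Since $\rho V_1^\circ\ge f_j^\star-6\gamma$, part (a) follows.

Part (b) is trivial if $N<d$. From now on assume $N\ge d$, and put
$$E=\sqrt{dN}+N\gamma+R(I)\ge d.$$

**Step 2: Control the remainder on unlisted shards.** For given $j,h,z$, let $y$ be $V^j_{h+1}-V^\circ_{h+1}$ minus its $P_z^\circ$-mean, and let $w=P_z^\circ y^2$. Define
$$\Lambda_{b,z}=\max_{j,h}\ \frac{n_j(z)}{64}\Big[\widehat P_{b,z}\Big(y+\frac{y^2}{32}\Big)-\frac w{16}\Big]_+ .$$
The maximum is over all $h$ and all active $j\in I$ in which $b$ is unlisted and $n_j(z)\ge1$. An empty maximum is zero. We claim that, with probability at least $1-(2M+1)e^{-L}$,
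$$\sum_z\Lambda_{b,z}\lesssim L^2E\qquad\text{for all }b.\tag{7}$$

*A reference law.* Let $\mathbb P^\circ$ be the law of the interaction when this copy's transitions in $I$ follow $P^\circ$ and all other rules are unchanged. Under $\mathbb P^\circ$, we may draw in advance independent samples $X_{z,b,i}\sim P_z^\circ$, which are consumed in order. We may also draw in advance the lists for every $j\in I$.

*Records.* A *record* is a set of tokens of two kinds. A token $(j,z,n)$ says that the snapshot size of $z$ is at least $n$ from episode $j$ on. A token $(j,e)$ says that packet $e$ is known from episode $j$ on. There are at most $Kd(L+H)\le e^L$ tokens.

Any record $\omega$ specifies snapshot sizes for every $j\in I$, by taking the largest applicable $n$, or zero. It also specifies reward tables. Running lines 2–3 of Algorithm 1 on the pre-drawn samples and lists defines values $V^j[\omega]$. Define $\Lambda_{b,z}[\omega]$ from these values as above, without requiring $j$ to be active.

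*A fixed record.* Fix $\omega$ and $b$. Condition on the lists and on all shards other than $b$. Every vector $y$ in $\Lambda_{b,z}[\omega]$ is now fixed, because $b$ is unlisted in its episode. The variables $\Lambda_{b,z}[\omega]$ are therefore independent across $z$.

Put $\psi=y+y^2/32$. Since $|y|\le2$, we have $\psi^2\le2y^2$, and so $P_z^\circ e^{\psi/64}\le e^{w/1024}$. Bounding the maximum by a sum shows that $e^{\Lambda_{b,z}[\omega]}$ has conditional mean at most $1+KH\le e^L$. Consequently,
$$\mathbb E^\circ\exp\Big(\sum_z\Lambda_{b,z}[\omega]\Big)\le e^{dL}.$$

*The realized record.* Let $\widehat\omega$ list the snapshot changes and reward discoveries that actually occur. Then $|\widehat\omega|\le dL+R(I)$ and $\Lambda_{b,z}\le\Lambda_{b,z}[\widehat\omega]$. The variable
$$Z_b=\exp\Big(\sum_z\Lambda_{b,z}-dL-2L|\widehat\omega|\Big)$$
is a function of the observed interaction. There are at most $e^{Ll}$ records of size $l$, so $\mathbb E^\circ Z_b\le\sum_{l\ge0}e^{-Ll}\le2$.

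*Return to the true law.* The density of the true law with respect to $\mathbb P^\circ$ is $\mathcal L=\prod P_{j,z}(s')/P_z^\circ(s')$, where the product is over the copy's transitions. Hence $\mathbb E[Z_b/\mathcal L]\le2$. There are at most $NH$ transitions, so Lemma C.2(b) and the tower property give $\mathbb E\,\mathcal L^{1/L}\le e^{32N\gamma}$.

By Markov's inequality, with the stated probability,
$$\log Z_b\le L+\log\mathcal L\le L+L(32N\gamma+L)\qquad\text{for all }b.$$
This proves (7).

**Step 3: Bound the one-step error.** Let $x$ be $V^\circ_{h+1}$ minus its $P^\circ_z$-mean, and let $w^\circ=P_z^\circ x^2$. For $j\in I$, closeness and Lemma C.2(a) give
$$P_{j,z}x\le\gamma(1/H+w^\circ),\qquad P_{j,z}x^2\le2w^\circ+\gamma/H.$$
Apply Lemma C.1 with $\theta=\eta$ to $x+2\eta x^2$, whose square is at most $2x^2$. For every $b,z,h$ and snapshot size $n$,
$$\widehat P_{b,z}(x+2\eta x^2)\le(\gamma+8\eta)w^\circ+\frac{2\gamma}H+\frac L{\eta n}.\tag{8}$$

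Next, $V^j_{h+1}-P_z^\circ V^j_{h+1}=x+y$. Using $\log u\le u-1$ and $e^a\le1+a+a^2$,
$$F_{b,z}(V^j_{h+1})-P_z^\circ V^j_{h+1}\le\widehat P_{b,z}(x+2\eta x^2)+\widehat P_{b,z}\Big(y+\frac{y^2}{32}\Big)+\frac{5L}{\eta n}.\tag{9}$$

Put $\bar\Lambda_z=\frac4M\sum_b\Lambda_{b,z}$. Among the $M/4$ or more shards supplied by Lemma 4.1, one has $\Lambda_{b,z}\le\bar\Lambda_z$. Use (8) and (9) for that shard. If $z=(s,\pi_{j,h}(s))$ and $n=n_j(z)\ge1$, then
$$V_h^j(s)\le\bar r_h(z)+P_z^\circ V^j_{h+1}+\beta,\tag{10}$$
where
$$\beta=(\tilde r^j_h-\bar r_h)(z)+(\gamma+8\eta)w^\circ+\frac{2\gamma}H+\frac{6L}{\eta n}+\frac{64\bar\Lambda_z}n+\frac w{16}\ \ge0 .$$

**Step 4: Sum over safe prefixes.** Number all visits of the copy to each row. *Cut* episode $j$ just before its first visit whose number exceeds $2Mn_j(z)$. Call the earlier visits of that episode *safe*; if there is no cut, all its visits are safe. Safety is known before the transition is drawn.

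A row causes at most $M$ cuts while $n_j(z)=0$. Each later cut at least doubles $n_j(z)$. There are thus at most $d(M+L)\le2dM$ cuts.

Safe visits to $z$ with snapshot size $n$ have numbers in $(Mn,2Mn]$. So the sum of $1/n$ over the safe visits to one row is at most $ML$.

The terms $\tilde r^j-\bar r$ total at most one per episode, and vanish unless that episode reveals a packet. Their sum is at most $R(I)$.

Let $B$, $\Sigma$ and $\Sigma^\circ$ be the sums of $\beta$, $w$ and $w^\circ$ over safe visits. Since $d/\eta=64\sqrt{dN}$, inequality (7) gives
$$B\le\frac\Sigma{16}+(\gamma+8\eta)\Sigma^\circ+O(ML^3E).\tag{11}$$

**Step 5: Bound the total variances.** Consider vectors $G_h^j\in[-2,2]^S$ of span at most 2, known before episode $j$, with $G^j_{H+1}\equiv c$. Suppose that, on the event under consideration, they are nonnegative and every safe visit satisfies
$$G_h^j(s)\le a+P_z^\circ G_{h+1}^j$$
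for some charge $a\ge0$. We claim that, outside an additional event of probability $e^{-L}$,
$$\sum_{\rm safe}\mathrm{Var}_{P_z^\circ}(G^j_{h+1})\le8\sum_{\rm safe}a+2Nc^2+16dM+9N\gamma+256L.\tag{12}$$

Write $G=G^j_{h+1}$ and $\sigma^2=\mathrm{Var}_{P_z^\circ}(G)$, and let $s'$ be the next state. Then
$$\sigma^2=(P_z^\circ-P_{j,z})G^2+\big[P_{j,z}G^2-G(s')^2\big]+\big[G(s')^2-G^j_h(s)^2\big]+\big[G_h^j(s)^2-(P_z^\circ G)^2\big].$$
We bound the four terms in turn.

1. The vector $G^2/4$ lies in $[0,1]^S$ and has $P_z^\circ$-variance at most $\sigma^2$. The first term is thus at most $4\gamma(1/H+\sigma^2)\le4\gamma/H+\sigma^2/4$.
2. The second term is a martingale difference bounded by 4. By Lemma C.2(a) after rescaling, its conditional variance is at most $16(2\sigma^2+4\gamma/H)$. Lemma C.1 with $\theta=1/128$ bounds its sum by $\frac14\sum\sigma^2+N\gamma/2+128L$.
3. The third term telescopes within each episode. Its sum is at most $Nc^2$, plus 4 for each cut.
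4. The fourth term is at most $4a$.

Adding these bounds and rearranging proves (12).

First take $G_h^j=1-V_h^\circ$, with $a=0$ and $c=1$. This gives $\Sigma^\circ\lesssim N+dM$, and therefore $(\gamma+\eta)\Sigma^\circ\lesssim ME$.

Then take $G_h^j=V_h^j-V_h^\circ+6\gamma$, which is nonnegative by (6). By (10) and the Bellman inequality for $V^\circ$, we may use $a=\beta$ and $c=6\gamma$. This gives $\Sigma\le8B+O(ME)$. Substituting into (11) yields $B\le B/2+O(ML^3E)$. Hence
$$B+\Sigma\lesssim ML^3E.$$

**Step 6: Pass to observed returns.** Telescope (10) over each safe prefix, paying one for each cut:
$$\sum_{j\text{ active}}(g_j-Y_j)\le B+2dM+\sum_{\rm safe}(P_z^\circ-P_{j,z})V^j_{h+1}+\mathcal M.$$
Here $\mathcal M$ is the sum of the martingale differences $\rho V_1^j-V_1^j(s_{j,1})$ and, over safe visits, $P_{j,z}V^j_{h+1}-V^j_{h+1}(s')$.

We have $\mathrm{Var}_{P_z^\circ}(V^j_{h+1})\le2w+2w^\circ$. The displayed sum over safe visits is therefore at most $\gamma(N+2\Sigma+2\Sigma^\circ)$. Lemma C.2(a) and Lemma C.1 with $\theta=\eta$ give
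$$\mathcal M\le\eta\,(2N+4\Sigma+4\Sigma^\circ)+L/\eta.$$
Every term is $O(ML^3E)=O(L^7E)$, which proves (b).

In units of $e^{-L}$, the failure probabilities are $2MdHL$ for Step 1 and (8), $2dHJK$ for Lemma 4.1, $2M+1$ for Step 2, and 3 for Steps 5 and 6. Their sum is at most $8MdHLK$. □

**The joint event.** Both algorithms start at most one copy for each starting time and length. They therefore need at most $K^3$ instances of Proposition 4.2. They also need (3) on all intervals, and Appendix H uses Lemma C.1 at most $2KL$ more times. Since $L\ge55$, the total failure probability is at most
$$300L^5dHK^4e^{-L}\le dHK^4e^{-L/2}\le\delta.$$
We work on this joint event below.

## G PROOFS OF THEOREM 4.3 AND PROPOSITION 4.4

**Step 1: Prove the upper bound.** Write
$$f_j^\star-f_j(\pi_j)=(f_j^\star-g_j)+(g_j-Y_j)+(Y_j-f_j(\pi_j)).$$
On each block, bound the three sums by Proposition 4.2(a), Proposition 4.2(b) and (3). Since $\sum_IR(I)\le U$, the pathwise bound follows.

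If $K<d$, then $\mathrm{Reg}_K\le HK\le\mathcal R(\nu)$. Otherwise, either hypothesis gives $U\le\sqrt{dK}$. Apply the cap $HK$ and Proposition 3.2. The failure event contributes at most $H$.

**Step 2: Prove the lower bounds.** The (TV) case is the result in Appendix C.1. In that construction, two different values of a row are at TV distance $\Delta$ and satisfy
$$\mathrm{Hel}^2\le\frac12\Big(\frac{\Delta^2}{4p}+\frac{\Delta^2}{4(1-p-\Delta)}\Big)\le2H\Delta^2.$$
The construction with parameter $\nu/2$ thus satisfies (Hel) with parameter $\nu$. Finally, $\mathcal R(\nu/2)\ge\mathcal R(\nu)/2$. □

## H PROOF OF THEOREM 5.1

Call an interval *fresh* if $\Gamma(I)\le\sqrt{d/|I|}$, and *stale* otherwise. Subintervals of fresh intervals are fresh. Put $\epsilon_q=\sqrt{d/q}$. The lengths $q$ range over at most $L$ powers of two.

**Step 1: Charge stale intervals to the best partition.** Every family $\mathcal C$ of disjoint stale intervals satisfies
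$$\sum_{C\in\mathcal C}\sqrt{d|C|}\le2\Psi^\star.\tag{13}$$
To see this, fix an optimal partition. If $C$ lies inside a piece $I$, then $\sqrt{d|C|}<|C|\Gamma(C)\le|C|\Gamma(I)$. Otherwise, use $\sqrt{d|C|}\le\sum_{I:\,I\cap C\ne\emptyset}\sqrt{d|I|}$. Each piece meets at most two intervals of this second kind.

**Step 2: Bound prediction errors on fresh intervals.** Let $I$ be a prefix of an epoch, or a launched cell contained in its epoch. Every copy active in $I$ was launched in $I$ and has length $q\le|I|$. Proposition 4.2(a) and Lemma 3.1 give
$$g_i\ge f_j^\star-22\Gamma(I)\qquad(i,j\in I).\tag{14}$$

The $i$-th opportunity in $I$ to launch a length-$q$ copy has $n\ge iq$, so its probability is at most $i^{-1/2}$. These probabilities sum to at most $3\sqrt{|I|/q}$. Apply Lemma C.1 with $\theta=1$, once for each starting time and each $q$. There are then at most $6\sqrt{|I|/q}+L\le2L\sqrt{|I|/q}$ such launches.

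Suppose $I$ is fresh. Then $q\Gamma(I)\le\sqrt{dq}$, so a copy on a cell $C$ contributes at most $\kappa(2\sqrt{dq}+R(C\cap I))$. Summing over copies,
$$\sum_{j\in I}(g_j-Y_j)\le\lambda\big(\sqrt{d|I|}+R(I)\big).\tag{15}$$

**Step 3: Show that fresh prefixes cause no restart.** At the end of a fresh prefix, (15) rules out (T1). By (3) and (14), the sum in (T2) over $l$ episodes is at most $\sqrt{Ll}+22\sqrt{dl}\le\lambda\sqrt{dl}$, which rules out (T2).

Every epoch except possibly the last is therefore stale. By (13), the epoch lengths $n_1,n_2,\dots$ satisfy
$$\sum_e\sqrt{dn_e}\le2\Psi^\star+\sqrt{dK}\le3\Psi^\star.\tag{16}$$

**Step 4: Decompose the regret of one epoch.** Fix an epoch $I$ of length $n$. Test (T1) did not fire before its last episode, and $\underline g_j\le g_j$. Hence
$$\sum_{j\in I}(\underline g_j-Y_j)\le\lambda\big(\sqrt{dn}+R(I)\big)+1.\tag{17}$$

Call $j$ *$q$-bad* if $f_j^\star-\underline g_j>4\lambda\epsilon_q$. No episode is $1$-bad. Considering the smallest $q\le n$ for which $j$ is bad, if there is one, gives
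$$f_j^\star-\underline g_j\le6\lambda\sqrt{d/n}+6\lambda\sum_{q\le n}\epsilon_q\mathbf 1\{j\text{ is }q\text{-bad}\}.\tag{18}$$
By (14), $q$-bad episodes exist only if $\epsilon_q\le\Gamma([K])$.

**Step 5: Count bad episodes.** Fix such a $q$. Let $C,C'$ be consecutive length-$q$ cells. Call $C'$ *ripe* if $C$ contains a $q$-bad episode and $C\cup C'$ is a fresh subinterval of $[K]$. The kernel path is fixed, so ripeness is determined before the launch coin for $C'$ is tossed.

Suppose a ripe cell $C'$ is launched and ends before the last episode of $I$. Let $j\in C$ be $q$-bad. Every copy active in $C'$ was launched in $C'$. For each $i\in C'$, Proposition 4.2(a) and Lemma 3.1 give
$$g_i\ge f_j^\star-22\epsilon_q>\underline g_j+3\lambda\epsilon_q\ge\underline g_i+3\lambda\epsilon_q.$$
If $R(C')\le\sqrt{dq}$, then (15) implies $\sum_{i\in C'}(Y_i-\underline g_i)>\lambda\sqrt{dq}$. Test (T2) would then fire at the end of $C'$, a contradiction. So at most $R(I)/\sqrt{dq}$ such cells are launched.

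Apply Lemma C.1 with $\theta=1/2$ to minus the launch indicators of ripe cells, once for each epoch start and each $q$. At all times, the sum of their launch probabilities is at most $4L$ plus twice the number launched. Each probability is at least $\sqrt{q/n}$. The number of ripe cells ending before the last episode is thus at most
$$\sqrt{n/q}\,\Big(4L+\frac{2R(I)}{\sqrt{dq}}\Big).$$

Let $m_q(I)$ count the stale unions $C\cup C'\subseteq I$. Set aside the first $q-1$ and the last $2q$ episodes of $I$. Every other $q$-bad episode lies in a cell $C$ whose successor $C'$ ends before the last episode. Either $C'$ is ripe or $C\cup C'$ is stale. Therefore
$$\epsilon_q\,\#\{q\text{-bad }j\in I\}\le(4L+3)\sqrt{dn}+2R(I)\,\Gamma([K])\sqrt{K/d}+m_q(I)\sqrt{dq}.\tag{19}$$
Here we used $\sqrt{n/q}=\epsilon_q\sqrt{n/d}\le\Gamma([K])\sqrt{K/d}$.

**Step 6: Sum over epochs.** For fixed $q$, the stale unions from all epochs split into two families of disjoint intervals. By (13), $\sum_Im_q(I)\sqrt{dq}\le4\Psi^\star$.

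Combine this with (16)–(19), with (3), and with $\sum_IR(I)\le U$. The result is
$$\frac{\mathrm{Reg}_K}H\lesssim\lambda L^2\Big(\Psi^\star+U+U\,\Gamma([K])\sqrt{K/d}\Big).$$
Since $\lambda L^2\lesssim L^{11}$, this proves (2).

**Step 7: Average over the kernel path.** If $K<d$ or $H^2d\nu\ge1$, then $\mathrm{Reg}_K\le HK\le\mathcal R(\nu)$. Otherwise, either hypothesis of the theorem gives $U\le d^{3/4}K^{1/4}\le\sqrt{dK}$. By Proposition 3.2,
$$U\sqrt{K/d}\ \mathbb E\,\Gamma([K])\le6LK(H^2d\nu)^{1/4},\qquad H\,\mathbb E\min\{K,\Psi^\star\}\lesssim L\,\mathcal R(\nu).$$
Insert these bounds into (2), using the cap $HK$. The failure event contributes at most $H$. Thus $\mathbb E\,\mathrm{Reg}_K\lesssim L^{12}\mathcal R(\nu)$. □
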